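# The Cost of Nominals in Hybrid PDL: Limited Nondeterminism and Lower Bounds for Global Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Satisfiability of a PDL formula of size $n$ is decidable in time $2^{O(n)}$. We prove that satisfiability of ABoxes of size $n$ with $k$ nominals in HPDL (Hybrid PDL) is complete, under reductions of linear output size, for time $2^{O(n)}$ with $O(kn)$ nondeterministic bits. The same holds for the description logic $\mathcal{ALCO}$. Hence the upper bound $2^{O(n^2)}$ can be improved to $2^{o(n^2)}$ exactly when exhaustive search can be so improved for that whole class. Unless $\mathrm{NTIME}(n^2)\subseteq\mathrm{DTIME}(2^{o(n^2)})$, no such improvement exists even for ABoxes whose formulas contain no nominals. We also prove two unconditional lower bounds of $2^{\Omega(kn)}$. One is for refutations by case analysis on named states, including the closed tableaux of Nguyen's calculus with global caching. The other is for and-or graphs that compute satisfiability from the statuses of propositional valuations.

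## 1 Introduction

Propositional dynamic logic (PDL) [7, 9] serves both as a logic of programs and as a description logic. Its extension HPDL has nominals, which name individual states. Satisfiability is ExpTime-complete for both logics [7, 18, 20]. At this level of precision nominals are free, although they do raise the complexity class when combined with converse and counting [21].

For PDL the exponent is also understood. Pratt's procedures [18, 19] run in time $2^{O(n)}$, and the simulation of alternating machines by Fischer and Ladner [7] shows that this is essentially optimal. Tableaux with global caching [8] obtain exponential bounds by creating each node only once and propagating statuses through an and-or graph. Nguyen and Szałas [17] applied this method to ABoxes in PDL.

Nominals have been harder to accommodate. De Giacomo [6] removes them by a polynomial translation. Sattler and Vardi [20] and Kaminski, Schneider and Smolka [13] try all possible types of the named states. For $k$ nominals, combining such a search with Pratt's method takes time $2^{O(kn)}$, which is $2^{O(n^2)}$ in general. Kaminski and Smolka [14] gave a goal-directed NExpTime procedure and asked for efficient ExpTime procedures. Nguyen [16] then designed an ExpTime tableau calculus $\mathcal C_{\mathrm{HPDL}}$ with global caching. It splits on a property of a named state only when some node asks about that property. Case distinctions on the types of named states are also used for constructing interpolants [12].

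This leaves a basic question. Can better caching, a better translation or an entirely different algorithm handle nominals at the price of PDL? We know of no earlier lower bound for HPDL satisfiability whose exponent is superlinear in the size of the input.

In this article, we determine what nominals add.

1. Satisfiability in HPDL with $k$ nominals is complete for deterministic time $2^{O(n)}$ with $O(kn)$ guessed bits, under reductions of linear output size (Theorem 3.1). Hardness holds already for $\mathcal{ALCO}$. Thus the search through the types of named states is as hard as any search of that size with an exponential-time test.

2. If $\mathrm{NTIME}(n^2)\not\subseteq\mathrm{DTIME}(2^{o(n^2)})$, then no algorithm runs in time $2^{o(n^2)}$. This holds even for ABoxes in PDL, and for $\mathcal{ALC}$ knowledge bases (Theorem 3.3).

3. Without any assumption, there are unsatisfiable ABoxes of size $O(n)$ for which every closed $\mathcal C_{\mathrm{HPDL}}$-tableau has $2^{\Omega(n^2)}$ nodes, whatever the expansion strategy. The underlying bound on case analyses permits splitting on arbitrary assertions, of any size (Theorems 3.5 and 3.6).

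4. Without any assumption, and-or graphs that compute satisfiability from the statuses of propositional valuations have worst-case size $2^{\Theta(kn)}$ (Theorem 3.8). Here nothing is assumed about the meaning of the inner nodes.

The second result is conditional. An unconditional version would imply $\mathrm P\ne\mathrm{NP}$.

Our main construction uses $k$ nominals and $n$ propositions as a shared memory of $kn$ bits, which a formula of size $O(k+n)$ can address. We combine it with several known tools: the encoding of alternation from [7], the division of computations into blocks by Hopcroft, Paul and Valiant [10], the rectangle bound for the inner product [5], and monotone lower bounds for cliques [1, 3]. Our complexity classes are exponential-time analogues of the classes of limited nondeterminism in [2, 15].

Section 2 fixes the notation and recalls type elimination. Section 3 states the results, and Section 4 illustrates the construction. Section 5 contains the proofs, and Section 6 concludes.

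## 2 Preliminaries

### 2.1 Hybrid Propositional Dynamic Logic

Let $p$ range over propositions, $a$ over nominals and $\sigma$ over atomic programs. Formulas and programs are given by

$$
\begin{aligned}
\varphi &::= \top\mid\bot\mid p\mid a\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\varphi\to\varphi\mid\langle\alpha\rangle\varphi\mid[\alpha]\varphi,\\
\alpha &::= \sigma\mid\alpha;\alpha\mid\alpha\cup\alpha\mid\alpha^*\mid\varphi?
\end{aligned}
$$

They are interpreted in Kripke models as usual [9, 16], with each nominal true at exactly one state. Different nominals may name the same state. A *PDL formula* is a formula without nominals.

An *ABox* is a finite set of assertions $a:\varphi$ and $\sigma(a,b)$. The former says that $\varphi$ holds at the state named $a$. The latter is equivalent to $a:\langle\sigma\rangle b$. In a *PDL ABox*, every asserted $\varphi$ is a PDL formula. The *size* of a formula or ABox is its number of occurrences of symbols. We use $o$ as an ordinary nominal.

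An *$\mathcal{ALCO}$ knowledge base* consists of an ABox and a finite set of *global assumptions*, which must hold at every state. All its programs are atomic. It is an *$\mathcal{ALC}$ knowledge base* if its formulas contain no nominals.

### 2.2 Type Elimination

Let $\Phi$ be a set of PDL formulas of size $n$. Its Fischer–Ladner closure $\mathit{Cl}$ contains all subformulas of $\Phi$ and has $O(n)$ elements. The *type* of a state is the set of formulas of $\mathit{Cl}$ that hold there. For $H\subseteq2^{\mathit{Cl}}$, let $H^*$ be the set of types that occur in some model all of whose types belong to $H$.

**Fact 2.1** ([7, 18]; see [9, Chapters 6 and 8]).

(a) If $H^*\ne\emptyset$, there is a model with domain $H^*$ in which each state $t$ has type $t$.

(b) $H^*$ is obtained from $H$ by first discarding the locally inconsistent sets, and then repeatedly discarding the sets with a diamond requirement that no path through the remaining sets fulfills. This takes time $2^{O(n)}$.

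The usual presentation starts with $H=2^{\mathit{Cl}}$, but its proof does not depend on the initial set.

### 2.3 Limited Nondeterminism

An ABox of size $n$ may use about $n$ different symbols. We measure other inputs in the same way: a *word of size $n\ge2$* is an element of $\{1,\dots,n\}^n$. This includes the words of length $n$ over two letters. By numbering its symbols and padding, we write an ABox of size $n$ as a word of size between $n$ and $O(n)$. Turing machines are multitape and read the entries of words in binary.

Call a function $k$ *admissible* if it is nondecreasing, is computable in time polynomial in $n$, and satisfies $2\le k(n)\le n$ for $n\ge2$.

**Definition 2.2.** Let $k$ be admissible. A set $L$ of words belongs to $\mathrm E[kn]$ if there are an integer $c\ge1$ and a predicate $V$, decidable in deterministic time $2^{O(n)}$, such that for every word $x$ of size $n$,

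$$x\in L\iff V(x,w)\text{ for some }w\in\{0,1\}^{c\,k(n)\,n}.$$

For $k(n)=n$ we write $\mathrm E[n^2]$. A *linear reduction* is a polynomial-time many-one reduction whose outputs have size $O(n)$. □

For constant $k$, the class is $\mathrm{DTIME}(2^{O(n)})$. We use $\mathrm{NTIME}(n^2)$ in its usual sense, for binary words. Clearly,

$$\mathrm{NTIME}(n^2)\subseteq\mathrm E[n^2]\subseteq\mathrm{DTIME}(2^{O(n^2)}).$$

## 3 The Cost of Nominals

### 3.1 The Complexity of Checking Satisfiability

Let $\mathrm{Sat}_k$ be the set of satisfiable HPDL ABoxes that contain at most $k(n)$ nominals, where $n$ is the size of the ABox. For $k(n)=n$, this is the unrestricted satisfiability problem.

**Theorem 3.1 (Completeness).** *For every admissible $k$, the problem $\mathrm{Sat}_k$ is complete for $\mathrm E[kn]$ under linear reductions. So is the corresponding problem for $\mathcal{ALCO}$ knowledge bases.*

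In particular, all program constructors of HPDL can be compiled into global assumptions with a linear increase in size, as far as satisfiability is concerned. Since linear reductions preserve the time bounds below, we also obtain the following.

**Corollary 3.2.** *The following are equivalent:*

1. *Satisfiability of HPDL ABoxes is decidable in time $2^{o(n^2)}$.*
2. *Satisfiability of $\mathcal{ALCO}$ knowledge bases is decidable in time $2^{o(n^2)}$.*
3. *$\mathrm E[n^2]\subseteq\mathrm{DTIME}(2^{o(n^2)})$.*

*The equivalence also holds with $2^{O(n)}$ in place of $2^{o(n^2)}$.*

These statements fail under the hypothesis

$$\mathrm{NTIME}(n^2)\not\subseteq\mathrm{DTIME}(2^{o(n^2)}).\tag{H}$$

It says that trying all computations of a nondeterministic quadratic-time machine is optimal up to a constant factor in the exponent. Under (H), named states raise the exponent even when formulas cannot refer to them.

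**Theorem 3.3.** *Assume (H). Then neither satisfiability of PDL ABoxes nor satisfiability of $\mathcal{ALC}$ knowledge bases is decidable in time $2^{o(n^2)}$.*

Consequently, under (H), no translation computable in time $2^{o(n^2)}$ turns such inputs into equisatisfiable PDL formulas of size $o(n^2)$.

Some hypothesis is needed here. If $\mathrm P=\mathrm{NP}$, then padding gives $\mathrm E[n^2]=\mathrm{DTIME}(2^{O(n)})$. We do not claim that (H) follows from the Exponential Time Hypothesis [11]. There are only $2^{O(n\log n)}$ ABoxes of size $n$ up to renaming, so their answers fit in a table of that size. A subexponential reduction from 3-SAT with $n^2$ variables to such ABoxes would therefore give subexponential circuits for 3-SAT.

### 3.2 Case Analyses and Tableaux

Tableau procedures examine different successors of a state separately. They keep the results consistent by fixing assertions about the named states. The next definition isolates this feature.

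**Definition 3.4.** An ABox $\Delta$ *refutes* a formula $\theta$ if no model of $\Delta$ has a state satisfying $\theta$. A *case analysis* for a pair $(\theta_0,\theta_1)$ is a finite family of ABoxes, called *cases*, such that every Kripke model satisfies some case, and every case refutes $\theta_0$ or $\theta_1$. □

Cases may overlap and may contain arbitrary HPDL formulas. We count neither their sizes nor the work needed to check them.

**Theorem 3.5.** *For all $n$ and all even $k$ with $2\le k\le n$, there are formulas $\theta_0,\theta_1$ of size $O(n)$, using $k$ nominals, such that $(\theta_0,\theta_1)$ has a case analysis with $2^{kn}$ cases, and every case analysis for it has at least $2^{kn/2}$ cases.*

Let $\Gamma_{k,n}$ be the negation normal form of $\{o:\langle\sigma\rangle\theta_0,\ o:\langle\sigma\rangle\theta_1\}$, where $o$ and $\sigma$ are fresh. This ABox is unsatisfiable and has size $O(n)$.

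**Theorem 3.6.** *Every $\mathcal C_{\mathrm{HPDL}}$-tableau for $\Gamma_{k,n}$ whose root is closed has at least $2^{kn/2}$ complex states.*

For $k=n$, the bound is $2^{n^2/2}$. Shrinking the cases to unsatisfiable cores does not avoid it, since the cores again form a case analysis. Identifying cases up to permutations of the $k$ nominals saves at most a factor of $k!$.

### 3.3 And-Or Graphs

One might hope to replace case analysis by a better way of sharing nodes. We therefore also consider arbitrary and-or graphs whose leaves report propositional clashes.

**Definition 3.7.** Let $P$ be a set of propositions occurring in an ABox $\Gamma$, and let $\Lambda\subseteq2^P$. Call $\Gamma$ *$\Lambda$-satisfiable* if it has a model in which the valuation of $P$ at every state belongs to $\Lambda$. An *and-or graph for $(\Gamma,P)$* is a circuit with binary AND and OR gates, constants, and one input for each valuation of $P$. For every $\Lambda$, when exactly the inputs in $\Lambda$ are true, it must output whether $\Gamma$ is $\Lambda$-satisfiable. □

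The graph may depend on $\Gamma$ in any way, but it is fixed before the statuses of its leaves are known.

**Theorem 3.8.** *Every ABox of size $n$ with $k\ge1$ nominals has, for every $P$, an and-or graph of size $2^{O(kn)}$. For all sufficiently large $n$ and $3\le k\le n$, there are an ABox of size $O(n)$ with $k+1$ nominals and a set $P$ for which every and-or graph has size $2^{\Omega(kn)}$.*

For a single assertion of a PDL formula, the upper bound is $2^{O(n)}$. In this model the separation of HPDL from PDL formulas is thus unconditional. The lower bound also covers cyclic and-or graphs evaluated as least or greatest fixpoints, because these unfold into circuits of quadratic size.

## 4 An Illustrative Example

The following ABox has size $O(k+n)$:

$$\Big\{\,o:\bigwedge_{i\le k}\langle\sigma\rangle[\sigma]\langle\varrho\rangle a_i,\qquad o:[\sigma]\bigwedge_{j\le n}\langle\sigma\rangle[\varrho]p_j\,\Big\}.$$

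The first $\sigma$-step selects $i$, and the second selects $j$. For every pair $(i,j)$, some state satisfies both $\langle\varrho\rangle a_i$ and $[\varrho]p_j$. Hence the ABox entails all $kn$ assertions $a_i:p_j$, although neither of its assertions mentions both $a_i$ and $p_j$.

View the truth values of these assertions as a matrix. The diamond selects a row, and the box tests a column. All unnamed states see the same matrix, because each $a_i$ names one state.

To see how case distinctions arise, take $k=2$ and $n=1$, and put

$$R_i^+=\langle\sigma\rangle(\langle\varrho\rangle a_i\wedge[\varrho]p_1),\qquad R_i^-=\langle\sigma\rangle(\langle\varrho\rangle a_i\wedge[\varrho]\neg p_1).$$

The formulas $R_1^+\wedge R_2^+$ and $R_1^-\vee R_2^-$ force the product of the two entries to be $1$ and $0$, respectively. Each is satisfiable, but no model contains states for both. The cases $\{a_1:\neg p_1\}$ and $\{a_2:\neg p_1\}$ refute the first formula. The remaining case $\{a_1:p_1,\ a_2:p_1\}$ refutes the second.

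The next section replaces this product by an arbitrary exponential-time test of the matrix, while keeping the formulas of linear size.

## 5 Proofs

### 5.1 Upper Bounds

The following argument is the known method of guessing the types of named states [13, 20]. We include it to account for the resources used.

Let $\Gamma$ have size $n$ and contain $k$ nominals. Replace each $\sigma(a,b)$ by $a:\langle\sigma\rangle b$. Regard the nominals as propositions, and let $\mathit{Cl}$ be the closure of the asserted formulas and the nominals of $\Gamma$.

A *guess* assigns to each nominal $a$ a set $t_a\subseteq\mathit{Cl}$ containing $a$ and all $\varphi$ with $a:\varphi\in\Gamma$. Given a guess, put

$$H=\{t\subseteq\mathit{Cl}\mid\text{for every nominal }a,\text{ if }a\in t\text{ then }t=t_a\}.$$

**Lemma 5.1.** *$\Gamma$ is satisfiable iff, for some guess, every $t_a$ belongs to $H^*$.*

*Proof.* Given a model of $\Gamma$, let $t_a$ be the type of the state named $a$. All types of this model belong to $H$, so $t_a\in H^*$.

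Conversely, take the model from Fact 2.1(a). Its only state satisfying $a$ is $t_a$. It therefore interprets each nominal by one state and satisfies $\Gamma$. □

A guess has $O(kn)$ bits and is checked in time $2^{O(n)}$. This proves membership in Theorem 3.1. For knowledge bases, add the global assumptions to the closure and require every set in $H$ to contain them.

For $\Lambda$-satisfiability, additionally require $t\cap P\in\Lambda$ in the definition of $H$. The proof of Lemma 5.1 is unchanged. Fix a guess. One round of elimination computes the relations for the subprograms by unions, compositions and reflexive-transitive closures over the remaining sets. Tests are evaluated by membership in a set, so they do not depend on the inputs. Thus a monotone circuit of size $2^{O(n)}$ computes which sets survive the round.

There are at most $2^{|\mathit{Cl}|}$ rounds. Taking the disjunction over all guesses gives an and-or graph of size $2^{O(kn)}$. This is the upper bound in Theorem 3.8.

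### 5.2 Computing with Named States

Fix nominals $a_1,\dots,a_k$ and propositions $p_j$ and $y_{i,j}$, where $j\le n$ and $i\le d$. A model $\mathcal M$ determines the $k\times n$ Boolean matrix $W(\mathcal M)$ whose entry $(i,j)$ is the truth value of $a_i:p_j$. A state $s$ determines the $d\times n$ matrix $Y(s)$ of truth values of the $y_{i,j}$ at $s$.

**Lemma 5.2 (Simulation).** *Fix $d\ge0$ and a predicate $V(x,Y,W)$ that is decidable in time $2^{O(n)}$, where*

$$x\in\{1,\dots,n\}^n,\qquad Y\in\{0,1\}^{d\times n},\qquad W\in\{0,1\}^{k\times n},\qquad 0\le k\le n.$$

*From $x$ and $k$ one can compute in polynomial time a formula*

$$\theta=\iota\wedge[(\sigma_0\cup\sigma_1)^*]\psi$$

*of size $O(n)$, where $\iota$ is propositional and the only programs in $\psi$ are $\sigma_0,\sigma_1,\varrho$, such that:*

*(a) If $\theta$ holds at a state $s$ of $\mathcal M$, then $V(x,Y(s),W(\mathcal M))$.*

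*(b) If $V(x,Y,W)$, then $\theta$ holds at a state $s$ of some $\mathcal M$ with $Y(s)=Y$ and $W(\mathcal M)=W$. Moreover, $a_1,\dots,a_k$ name distinct states that have no successors and satisfy no propositions outside $\{p_1,\dots,p_n\}$.*

*Proof.* Represent $(x,Y,W)$ by a Boolean matrix with $n$ columns and $n+d+k$ rows. For $i\le n$, row $i$ has a single $1$, in column $x_i$. The rows of $Y$ follow, and then the rows of $W$.

By [4], deterministic time $2^{O(S)}$ equals alternating space $O(S)$ whenever $S$ is at least logarithmic in the input length. Hence a fixed alternating machine decides $V$ with one work tape of $O(n)$ cells and read-only access to the matrix.

We let the input head move along rows and columns and detect the borders of the matrix. Such a head can simulate an ordinary head on the matrix written row by row. By adding a counter of $O(n)$ bits, we make all computation paths halt. We also assume that the heads stay within bounds, and that each non-halting configuration has two successors, numbered $0$ and $1$.

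A configuration is encoded by the truth values of $O(n)$ *configuration propositions*:

- $q$ for each control state $q$;
- $h_t$ for each position $t$ of the work head;
- $c_{t,\gamma}$ for "work cell $t$ contains $\gamma$";
- $r_i$ and $l_j$ for the row and the column of the input head;
- the propositions $y_{i,j}$, which transitions leave unchanged.

Two further kinds of propositions describe what the heads see: $b$ is the input bit, and $g_\gamma$ says that the work head reads $\gamma$.

A transition is determined by the control state, $b$, the $g_\gamma$, and the four propositions for the first and last row and column. These are constantly many propositions. The new content of a cell depends in addition only on its old content and on $h_t$. The new value of a head proposition depends in addition only on itself and its neighbors. Thus the value of each configuration proposition $z$ in successor $e\in\{0,1\}$ is given by a propositional formula $N_{z,e}$ of constant size.

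Let $\psi$ be the conjunction of the following formulas:

$$
\begin{array}{lll}
(1)& g_\gamma\leftrightarrow\bigvee_t(h_t\wedge c_{t,\gamma}) &\text{for each work symbol }\gamma,\\[2pt]
(2)& r_i\to(b\leftrightarrow l_{x_i}) &\text{for }i\le n,\\[2pt]
(3)& r_{n+i}\to\big(b\leftrightarrow\bigvee_j(l_j\wedge y_{i,j})\big) &\text{for }i\le d,\\[2pt]
(4)& r_{n+d+i}\to\langle\varrho\rangle a_i &\text{for }i\le k,\\[2pt]
(5)& (l_j\wedge b\to[\varrho]p_j)\wedge(l_j\wedge\neg b\to[\varrho]\neg p_j) &\text{for }j\le n,\\[2pt]
(6)& (N_{z,e}\to[\sigma_e]z)\wedge(\neg N_{z,e}\to[\sigma_e]\neg z) &\text{for all }z,e,\\[2pt]
(7)& q\to\langle\sigma_0\rangle\top\wedge\langle\sigma_1\rangle\top &\text{for universal }q,\\[2pt]
(8)& q\to\langle\sigma_0\rangle\top\vee\langle\sigma_1\rangle\top &\text{for existential }q,\\[2pt]
(9)& \neg q &\text{for rejecting }q.
\end{array}
$$

Let $\iota$ fix the initial values of all configuration propositions except the $y_{i,j}$. Lines (1) and (3) contain constantly many formulas of size $O(n)$. Every other line contains $O(n)$ formulas of constant size. So $\theta$ has size $O(n)$.

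(a) Consider a state that is reachable from $s$ by $(\sigma_0\cup\sigma_1)^*$ and encodes a configuration of the computation on $(x,Y(s),W(\mathcal M))$. By (1), the $g_\gamma$ have the correct values. By (2) and (3), so does $b$ if the input head is in one of the first $n+d$ rows.

Suppose the head is in row $n+d+i$ and column $j$. By (4), the state named $a_i$ is a $\varrho$-successor. By (5), $b$ holds iff that state satisfies $p_j$. So $b$ is correct in this case too.

If the configuration is not halting, (6) now implies that every $\sigma_e$-successor encodes its successor $e$. By (7)–(9) and induction on the maximal number of remaining steps, the configuration is accepting. This applies in particular to the initial configuration, which is encoded at $s$.

(b) Take an accepting computation tree with root $s$. Label its nodes by their configurations and by the correct values of $b$ and $g_\gamma$. Use $\sigma_e$ for the edges to successors numbered $e$. Add $k$ states named $a_1,\dots,a_k$, labeled by the rows of $W$. Finally, add a $\varrho$-edge to $a_i$ from each node whose input head is in row $n+d+i$.

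Formulas (1)–(9) hold at all tree nodes, and these are the only states reachable from $s$ by $(\sigma_0\cup\sigma_1)^*$. Thus $\theta$ holds at $s$. □

**Remark 5.3.** In a knowledge base, a positive occurrence of $\theta$ can be replaced by $\iota\wedge g$, where $g$ is fresh, together with the global assumption

$$g\to\psi\wedge[\sigma_0]g\wedge[\sigma_1]g.$$

This assumption makes $g$ imply $[(\sigma_0\cup\sigma_1)^*]\psi$, and it holds when $g$ is interpreted by that formula. The replacement therefore preserves satisfiability.

*Proof of Theorem 3.1.* Only hardness remains. Let $L\in\mathrm E[kn]$, with $c$ and $V$ as in Definition 2.2, and let $x$ have size $n$. Put $m=2cn$ and $k'=k(n)-1$. Then $k'\le m$ and $k'm\ge c\,k(n)\,n$.

Pad $x$ with entries $m$ to a word $x'$ of size $m$. Since $m>n$, the word $x$ can be recovered from $x'$. For $W\in\{0,1\}^{k'\times m}$, let $V'(x',W)$ say that $V$ accepts $x$ together with the first $c\,k(n)\,n$ bits of $W$. Let $V'$ be false on inputs not of this form.

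Apply Lemma 5.2 to $V'$ with $d=0$. The ABox $\{o:\theta\}$ is satisfiable iff $x\in L$. Its size is between $n$ and $O(n)$, and it has $k(n)$ nominals. As $k$ is nondecreasing, it meets the bound in the definition of $\mathrm{Sat}_k$. Remark 5.3 gives the result for $\mathcal{ALCO}$. □

### 5.3 ABoxes without Nominals in Formulas

Here unnamed states cannot consult the named ones. We instead distribute a computation over the ABox, using the block technique of [10].

*Proof of Theorem 3.3.* Let $L\in\mathrm{NTIME}(n^2)$. Take a nondeterministic machine for $L$ with $\tau$ two-way infinite tapes. By letting it idle after halting, we may assume that it makes exactly $cn^2$ steps.

For an input $x$ of length $n$, we construct $2^{O(n)}$ PDL ABoxes of size $O(n)$ such that $x\in L$ iff one of them is satisfiable. An algorithm for PDL ABoxes with running time $2^{o(n^2)}$ would then decide $L$ in time $2^{o(n^2)}$, contrary to (H).

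*Itineraries.* Divide each tape into blocks of $n$ cells. All heads start at the beginning of block $0$, and $x$ occupies block $0$ of the first tape. Divide time into $B=cn$ phases of $n$ steps.

An *itinerary* specifies the block $\beta_\ell(t)$ under head $\ell$ at the start of phase $t$, for $1\le t\le B+1$. It satisfies $\beta_\ell(1)=0$ and $|\beta_\ell(t+1)-\beta_\ell(t)|\le1$. There are $3^{\tau B}=2^{O(n)}$ itineraries, and every run follows one of them. During phase $t$, head $\ell$ stays in the *window* formed by the blocks $\beta_\ell(t)+e$ for $e\in\{-1,0,1\}$.

*Records.* A *record* of a phase has the following fields:

- $\mathit{in}_{\ell,e}$ and $\mathit{out}_{\ell,e}$: the contents of each window block before and after the phase;
- $\mathit{start}$ and $\mathit{end}$: the control state and the head positions modulo $n$, before and after the phase;
- $\mathit{move}\in\{-1,0,1\}^\tau$: the window blocks in which the heads finish;
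- $\mathit{verdict}$: whether the final control state is accepting.

A record is *legal* if it describes a run of $n$ steps whose heads start in the middle blocks. Records fit in $d\times n$ Boolean matrices for a constant $d$. Legality is decidable in time $2^{O(n)}$ by trying all such runs. Let $\theta$ be the formula from Lemma 5.2 for "$Y$ is legal", with $k=0$ and an arbitrary dummy word. It contains no nominals.

*Copying and fixing fields.* For each pair $F,F'$ of fields of equal length, take a fresh atomic program $\sigma_{F,F'}$ and the formula

$$\bigwedge_{(y,y')}\big((y\to[\sigma_{F,F'}]y')\wedge(\neg y\to[\sigma_{F,F'}]\neg y')\big),$$

where $(y,y')$ ranges over corresponding bits of $F$ and $F'$.

We will prescribe only constantly many field values: the blank block, the input block, the initial value of $\mathit{start}$, the values of $\mathit{move}$, and the positive verdict. For each field $F$ and each such value $z$ for it, take a fresh proposition $\mathit{is}_{F,z}$ and the formula saying that $\mathit{is}_{F,z}$ implies the literals expressing $F=z$.

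Let $\chi$ be the conjunction of $\theta$ and all these formulas. It has size $O(n)$. Between named states satisfying $\chi$, one assertion of constant size now suffices to copy a field or to prescribe its value.

*The ABox of an itinerary.* Use nominals $o,b_1,\dots,b_B$ and a fresh atomic program $\sigma$. Assert $o:[\sigma]\chi$ and all $\sigma(o,b_t)$. Add assertions expressing the following conditions.

1. The field $\mathit{move}$ of each $b_t$ agrees with the itinerary. The field $\mathit{start}$ of $b_1$ is initial, and the verdict of $b_B$ is positive.
2. For $t<B$, the field $\mathit{end}$ of $b_t$ equals the field $\mathit{start}$ of $b_{t+1}$.
3. For all $t,\ell,e$, consider block $\beta_\ell(t)+e$ of tape $\ell$. If it belongs to no earlier window, then $\mathit{in}_{\ell,e}$ of $b_t$ is its initial content. Otherwise, let $t'<t$ be the last phase whose window contains it, at position $e'$. Then $\mathit{out}_{\ell,e'}$ of $b_{t'}$ equals $\mathit{in}_{\ell,e}$ of $b_t$.

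There are constantly many assertions per phase, so the ABox has size $O(n)$.

Suppose the ABox has a model. By Lemma 5.2(a), all $b_t$ carry legal records. By induction on $t$, conditions 1–3 show that the runs described by the first $t$ records concatenate to a run on $x$. In particular, condition 3 gives each block the content it had when it was last in a window, and a block outside the window cannot change. The complete run is accepting.

Conversely, suppose an accepting run follows the itinerary. Take the disjoint union of the models from Lemma 5.2(b) for its $B$ records, and name their distinguished states $b_1,\dots,b_B$. Add a state named $o$ and the asserted edges. Make each $\mathit{is}_{F,z}$ true exactly where it is asserted. These additions use no symbols of $\theta$, so the result is a model of the ABox.

Remark 5.3 turns each of these ABoxes into an equisatisfiable $\mathcal{ALC}$ knowledge base of size $O(n)$. □

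### 5.4 Case Analyses and Tableaux

Let $k$ be even. For $W\in\{0,1\}^{k\times n}$, put

$$f(W)=\sum_{i\le k/2}\ \sum_{j\le n}W_{2i-1,j}\,W_{2i,j}\pmod 2.$$

For $e\in\{0,1\}$, let $\theta_e$ be the formula from Lemma 5.2 for "$f(W)=e$", with $d=0$ and a dummy word.

Let $\mathcal M_W$ be the model without edges that has one state for each nominal of the language. The state named $a_i$ satisfies $p_j$ iff $W_{i,j}=1$, and propositions are false in all other cases.

**Lemma 5.4.** *Let $\Delta$ be an ABox that refutes $\theta_0$ or $\theta_1$. Then $\mathcal M_W\models\Delta$ for at most $2^{kn/2}$ matrices $W$.*

*Proof.* Let $S=\{W\mid\mathcal M_W\models\Delta\}$. As $\mathcal M_W$ has no edges, the truth of $a_i:\varphi$ depends only on row $i$ of $W$. The truth of any other assertion is independent of $W$. Hence $S=S_1\times\dots\times S_k$ for some sets of rows $S_i\subseteq\{0,1\}^n$.

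Let $W\in S$ and $e=f(W)$. Take the model for $\theta_e$ from Lemma 5.2(b), and let all other nominals name distinct new isolated states satisfying no propositions. The named states then form a copy of $\mathcal M_W$ and have no outgoing edges. So this model satisfies $\Delta$, and $\Delta$ does not refute $\theta_e$. Since $\Delta$ refutes one of the two formulas, $f$ is constant on $S$.

We finish with the standard bound for the inner product (Lindsey's lemma; see [5]). Put $N=kn/2$. Grouping the odd rows and the even rows writes $S$ as $X\times X'$ with $X,X'\subseteq\{0,1\}^N$, and turns $f$ into the inner product modulo $2$. The matrix $D_{u,v}=(-1)^{u\cdot v}$ satisfies $D^{\mathsf T}D=2^NI$. Since $D$ is constant on $X\times X'$,

$$|X||X'|=|\mathbf 1_X^{\mathsf T}D\,\mathbf 1_{X'}|\le2^{N/2}\sqrt{|X||X'|}.$$

Thus $|S|\le2^N$. □

*Proof of Theorem 3.5.* A case analysis must cover all $2^{kn}$ models $\mathcal M_W$. By Lemma 5.4, it has at least $2^{kn/2}$ cases.

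For the upper bound, take for each $W$ the ABox that fixes all entries of $W$ by assertions $a_i:p_j$ and $a_i:\neg p_j$. Every model satisfies one of these ABoxes. By Lemma 5.2(a), the ABox for $W$ refutes $\theta_{1-f(W)}$. □

For the next proof we use the terminology and rules of [16, Section 3]. *Complex* nodes are labeled by assertions, and *simple* nodes by formulas. A *state* of a tableau is an and-node, and a *non-state* is an or-node. Besides being closed, a node can be closed with respect to a complex state.

*Proof of Theorem 3.6.* We first determine which rules matter for $\Gamma_{k,n}$.

All diamonds in $\theta_0$ and $\theta_1$ are atomic, and there are no tests. Hence no node contains an existential automaton-modal operator, and no node is closed because of an unfulfilled eventuality.

A nominal becomes a member of a simple label only by a transition for $\langle\varrho\rangle a_i$. By (5), the other members of that label are literals $p_j$ or $\neg p_j$. The rule (*nominal*) therefore suggests only assertions $a_i:p_j$ and $a_i:\neg p_j$.

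Consequently, every complex node $u$ has label $\Gamma_{k,n}\cup\Delta_u$, where $\Delta_u$ consists of such assertions. Neither a static rule nor (*repl-nom*) applies to it. An expanded complex non-state has one of two forms:

- after (*form-state*), it has one successor, with the same label;
- after (*re-expand*), one successor adds a set $X$ of suggested assertions, and for each member of $X$ another successor adds its negation.

**Claim 1.** *For every $W$, there is a closed complex state $u$ with $\mathcal M_W\models\Delta_u$.*

Among the complex nodes $u$ with $\mathcal M_W\models\Delta_u$, choose the one that is closed first. It exists because the root is such a node and is closed. Its label has no clash. If it were a non-state, all its successors at that moment would already be closed. In both forms above, however, some successor $v$ satisfies $\mathcal M_W\models\Delta_v$. This contradicts the choice of $u$.

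**Claim 2.** *If a complex state $u$ is closed, then $\Delta_u$ refutes $\theta_0$ or $\theta_1$.*

Suppose not. For $e\in\{0,1\}$, take a model $\mathcal M_e$ of $\Delta_u$ in which $\theta_e$ holds somewhere. Call a node *realized* if it is $u$, or if it is simple and its full label holds at some point of $\mathcal M_0$ or $\mathcal M_1$.

Consider the first moment at which a realized node $v$ becomes closed, or closed with respect to $u$. The rules allow only the following causes.

- *A clash in $v$.* This is impossible for a realized simple node. It is impossible for $u$ because $\Delta_u$ is satisfiable and the other two assertions are diamonds at $o$.
- *The node $v$ is already closed with respect to itself.* Then $v=u$, and this is not the first such moment.
- *The rule (nominal) finds a conflict with $u$.* Then $v$ contains $a_i$ and a literal whose negation is asserted for $a_i$ in $\Delta_u$. This is impossible because both models satisfy $\Delta_u$.
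- *Propagation to a non-state $v$.* This requires every successor to be closed, or closed with respect to $u$. But the static rules and (*form-state*) give a realized non-state at least one realized successor.
- *Propagation to a state $v$.* This requires some successor to be closed, or closed with respect to $u$. But all successors of a realized simple state are realized, by the semantics of atomic diamonds and boxes. The successors of $u$ have labels $\{\theta_0\}$ and $\{\theta_1\}$, and are realized too.

Thus no realized node is ever closed, which proves Claim 2.

By the two claims, the ABoxes $\Delta_u$ of the closed complex states cover all $\mathcal M_W$, and each refutes $\theta_0$ or $\theta_1$. Lemma 5.4 gives at least $2^{kn/2}$ such states. □

### 5.5 And-Or Graphs

We use the following consequence of the clique lower bound of Cavalar, Kumar and Rossman [3], which strengthens [1] and holds for a much larger range of $k$.

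**Fact 5.5.** There is $\varepsilon>0$ such that, for all sufficiently large $N$ and $3\le k\le\log_2N$, every monotone circuit that decides from the edges of an $N$-vertex graph whether it has a $k$-clique has size at least $N^{\varepsilon k}$.

*Proof of Theorem 3.8.* The upper bound was proved in Section 5.1. For the lower bound, define

$$\mathit{read}(\bar r,\bar u,\varrho)=\bigwedge_{i\le k}(r_i\to\langle\varrho\rangle a_i)\wedge\bigwedge_{j\le n}\big((u_j\to[\varrho]p_j)\wedge(\neg u_j\to[\varrho]\neg p_j)\big).$$

Where this formula and $r_i$ hold, the values of $\bar u$ equal row $i$ of $W(\mathcal M)$.

Let $\Gamma$ assert the following formulas for $o$:

$$
\begin{aligned}
&\textstyle\bigwedge_{i\le k}\langle\sigma\rangle r_i,\\
&\textstyle[\sigma]\bigwedge_{i<k}\big((r_i\vee t_i)\to(t_{i+1}\wedge\neg r_{i+1})\big),\\
&\textstyle[\sigma]\bigwedge_{i\le k}\big((r_i\to[\sigma]r_i)\wedge(r_i\vee\langle\sigma\rangle s_i)\big),\\
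&[\sigma][\sigma]\big(z\wedge\mathit{read}(\bar r,\bar u,\varrho)\wedge\mathit{read}(\bar s,\bar v,\varrho')\big).
\end{aligned}
$$

Its size is $O(n)$. Put $P=\{z,u_1,\dots,u_n,v_1,\dots,v_n\}$.

Let $G$ be an undirected loopless graph on $\{0,1\}^n$. Let $\Lambda_G$ contain all valuations in which $z$ is false, and those in which $z$ is true and $\{\bar u,\bar v\}$ is an edge of $G$. We claim that $\Gamma$ is $\Lambda_G$-satisfiable iff $G$ has a $k$-clique.

Take a model witnessing $\Lambda_G$-satisfiability, and let $i\ne j$. By the first two formulas, some $\sigma$-successor of $o$ satisfies $r_i$ and no other $r_\ell$. By the third, it has a $\sigma$-successor satisfying $r_i\wedge s_j$. By the fourth, $z$ holds there, and $\bar u$ and $\bar v$ are rows $i$ and $j$ of $W(\mathcal M)$. These rows are therefore adjacent in $G$. So the $k$ rows form a clique.

Conversely, label distinct states $a_1,\dots,a_k$ by the vertices of a clique, using $p_1,\dots,p_n$. For each $i$, give $o$ a $\sigma$-successor satisfying $r_i$ and all $t_\ell$ with $\ell>i$. For each $j\ne i$, give this state a $\sigma$-successor satisfying $r_i$, $s_j$ and $z$, with $\bar u$ and $\bar v$ encoding the $i$th and $j$th vertices. Connect the latter state by $\varrho$ to $a_i$ and by $\varrho'$ to $a_j$. Make all remaining truth values false. This is a model of $\Gamma$ whose valuations belong to $\Lambda_G$.

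Now take an and-or graph for $(\Gamma,P)$. Replace by $1$ the inputs in which $z$ is false. Among the other inputs, replace by $0$ those with $\bar u=\bar v$, and replace the rest by the variable for the edge $\{\bar u,\bar v\}$. After removing constants, we obtain a monotone circuit for $k$-cliques on $2^n$ vertices. By Fact 5.5, its size is at least $2^{\varepsilon kn}$. □

## 6 Concluding Remarks

Each nominal of HPDL contributes a linear number of nondeterministic bits to an exponential-time computation. Up to linear reductions, this describes the satisfiability problem exactly. Under (H), trying all types of the named states is therefore optimal up to a constant factor in the exponent. For case analyses and and-or graphs, the quadratic exponent is necessary without any assumption. If inputs are measured in bits, the lower bounds lose only logarithmic factors in the exponent, which remains superlinear.

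These are worst-case results. Splitting on demand, as in [16], can still save much work when few properties of named states are ever requested. The unconditional bounds also have a limited scope. They do not cover arbitrary algorithms, or Hilbert-style proofs that manipulate Boolean combinations of assertions symbolically.

The hardness results carry over to extensions of HPDL, including those with converse or graded modalities. For PDL ABoxes, we have shown membership in $\mathrm E[n^2]$ and a matching lower bound under (H). Whether that problem is itself complete for $\mathrm E[n^2]$ remains open.
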